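# The Size of Strong Linear Formulations for Hop Constrained Connected Facility Location on Large Complete Graphs

Claude

*Autonomous unpublished manuscript*

The layered graph cut model gives strong lower bounds for the Hop Constrained Connected Facility Location problem. For $n$ core nodes, $k$ customers and hop limit $H$, its compact version has $O(kHn^2)$ inequalities. We ask how small a linear formulation can be if its bound may be weaker by a factor $\alpha$. The formulation may use arbitrary variables, but it must not depend on the costs.

We consider complete core graphs with $H\ge4$ in which the customers can be matched to distinct facilities. For $1\le\alpha\le k$ and $n$ at least a fixed power of $kH$, the minimum size is $\Theta(kHn^2/\alpha)$. At $\alpha=k$ this trade-off stops. For $\alpha=k^D$ with $D\ge1$, the minimum size lies between $\Omega(Hn^2/D^3)$ and $O((1+H/D)n^2)$, provided that $k$ is at least a fixed power of $H$ and $n$ is at least a fixed power of $\alpha$. In this range, every formulation whose integrality gap is bounded by a fixed polynomial in $k$ is, up to a constant, as large as the layered graph. The results include hop constrained Steiner trees.

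*Keywords:* Connected facility location; Hop constrained Steiner trees; Layered graphs; Extended formulations; LP-relaxations

---

## 1. Introduction

An access network links customers to facilities and facilities to a central office. To keep the service reliable, the number of links between the office and a facility is limited. Ljubić and Gollowitzer (2013) introduced this problem and modeled it on a layered graph, which contains one copy of the network per permitted hop. They identified the size of this graph as a drawback of the approach. They also compared their cut models with a weaker compact model.

Written with one flow per customer, their strongest model contains $kH$ copies of the network. We investigate whether a different choice of variables can avoid these copies without giving up too much of the bound.

**Problem Definition**

**Definition 1** (HC ConFL). A graph $G$ consists of a core graph on a set $S$ of $n$ nodes, facilities $F\subseteq S$, a root $r\in F$, a set $R$ of $k$ customers, and assignment edges between $F$ and $R$. Edges have costs $c\ge0$ and facilities have opening costs $f\ge0$. A solution opens the root and some other facilities, and assigns every customer to an open facility. It joins the open facilities by a core tree in which each of them is at most $H$ edges from $r$. The minimum total cost is denoted by $OPT$.

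**Definition 2** (Formulation). A *formulation* for $(G,H)$ is a polyhedron $P$, in any number of variables, with an affine map to the space of edge variables $x$ and facility variables $z$. The image must contain the incidence vector of every inclusion-minimal solution. Neither $P$ nor the map may depend on the costs. The *size* is the number of inequalities, among which we always count the bounds $x\ge0$.

Let $v_{LP}(\cdot)$ denote the LP bound, and let $CUT$ be the customer-based cut model recalled in Section 3.1. A formulation $P$ has *loss* at most $\alpha$ if $\alpha\, v_{LP}(P)\ge v_{LP}(CUT)$ for all costs. It has *gap* at most $\alpha$ if $\alpha\, v_{LP}(P)\ge OPT$ for all costs. The loss never exceeds the gap.

We call $G$ *full* if its core graph is complete and there are distinct facilities $t_1,\dots,t_k\ne r$ such that customer $j$ can be assigned to $t_j$. If there are no other assignment edges, we obtain the hop constrained Steiner tree problem.

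**Our Contribution** There are absolute constants $c_0,C>0$ for which the following two theorems hold.

**Theorem 1.** *Let $G$ be full, $H\ge4$ and $n\ge(kH)^C$. For $\alpha\ge1$, every formulation with loss at most $\alpha$ has size at least $c_0\,kHn^2/\alpha$. For $1\le\alpha\le k$, size $O(kHn^2/\alpha)$ suffices.*

Thus the factors $k$ and $H$ are both necessary, and they multiply. In particular, every formulation with $O(Hn^2)$ inequalities has loss $\Omega(k)$.

Theorem 1 might suggest that loss $O(kH)$ can be reached with $O(n^2)$ inequalities. For one customer this is true: in a unit flow of total length at most $H$, a fraction of at least $1/(H+1)$ uses paths with at most $H$ edges. With many customers the situation is different.

**Theorem 2.** *Let $G$ be full, $H\ge4$, $k\ge H^C$, $\alpha=k^D$ with $D\ge1$, and $n\ge\alpha^C$. Every formulation with loss at most $\alpha$ has size at least $c_0\,Hn^2/D^3$. There is a formulation of size $O((1+H/D)n^2)$ with gap at most $\alpha$.*

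For fixed $D$ the minimum size is therefore $\Theta(Hn^2)$. For $k\ge H^C$ and sufficiently large $n$, a formulation of size $O(n^2)$ has loss $k^{\Omega(H^{1/3})}$. We do not determine the exact dependence on $D$. Both lower bounds use only instances with symmetric 0/1 costs and $v_{LP}(CUT)=OPT=1$.

Section 2 reviews related work. Section 3 describes the formulations behind the upper bounds, and Section 4 proves the lower bounds. Two proofs are deferred to the Appendix.

## 2. Literature Review

**Models for hop constrained trees** Gouveia (1998) introduced hop-indexed multi-commodity flows. Gouveia et al. (2011) modeled hop constrained spanning trees as Steiner arborescences in a layered graph, and Ljubić and Gollowitzer (2013) extended this approach to HC ConFL. Sinnl and Ljubić (2016) and Jabrayilov (2020) study models that save variables by attaching the levels to nodes. These papers compare particular models, whereas our lower bounds concern all formulations. Ruthmair and Raidl (2011) adapt the layers to the costs, which falls outside Definition 2. Our cost vectors are the left-hand sides of the jump inequalities of Dahl (1999).

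**Lower bounds on formulation size** Yannakakis (1991) related formulation size to nonnegative factorizations, and Braun et al. (2015) extended the relation to approximations. Chan et al. (2016) and Kothari et al. (2017) approximate the factors by functions of few coordinates and obtain superpolynomial bounds for constraint satisfaction problems. Our Lemma 4 adapts their method, together with a spectral estimate in the style of Sherstov (2011).

For polynomially solvable problems, a recent preprint gives a near-cubic bound for exact formulations of the spanning tree polytope (arXiv:2612.14834). Kociumaka and Polak (2023) show, under complexity hypotheses, that the factor $H$ is essentially necessary in the running time for hop constrained shortest paths. Our bounds are unconditional and cover approximate formulations.

Three further ideas are borrowed. Rank bounds from traces are standard (see Alon 2009). The determinant argument in Section 4.4 is familiar from linear bandits (Abbasi-Yadkori et al. 2011). That very small LPs can exist when a very large gap is accepted appears, in another setting, in Hrubeš (2020).

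## 3. Formulations for HC ConFL

**Notation** Each core edge is replaced by two opposite arcs. The sets of core arcs and assignment arcs are $A_S$ and $A_R$, and the core graph is assumed connected. All models in this section contain
$$\sum_{i:\,ij\in A_R}x_{ij}=1\quad(j\in R),\qquad x_{ij}\le z_i\quad(ij\in A_R),\qquad z_r=1,\qquad x,z\ge0. \tag{1}$$
Every model and every solution pays $f_r$, so we assume $f_r=0$.

### 3.1. The Layered Graph Cut Model

The layered graph contains $r$, the customers, nodes $(i,\ell)$ for $i\in S\setminus\{r\}$ and $1\le\ell<H$, and nodes $(i,H)$ for $i\in F\setminus\{r\}$. The root has level 0, and core arcs are copied between consecutive levels. For each facility $i\ne r$, arcs of cost zero lead from its other copies to $(i,H)$, where its assignment arcs start.

The model $CUT$ (called $CUT^R_x$ by Ljubić and Gollowitzer) has a variable $X_a\in[0,1]$ for each layered arc. On assignment arcs it coincides with $x$. Besides (1), the model requires that at least one unit of $X$ enters every node set that contains a customer and avoids $r$.

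### 3.2. Merging Customers

For an integer $1\le\beta\le k$, split $R$ into $\lceil k/\beta\rceil$ groups of at most $\beta$ customers. The model $AGG_\beta$ replaces the cuts by one flow per group $K$. This flow starts at $r$, has capacities $|K|X_a$, and delivers $\sum_{j\in K}x_{ij}$ to each node $(i,H)$. The flow along the paths of a solution satisfies these conditions.

**Lemma 1.** *$AGG_\beta$ has size $O(\lceil k/\beta\rceil H|A_S|+|A_R|)$ and loss at most $\beta$. Moreover, $AGG_k$ has gap at most $k$.*

*Proof.* Decompose the flows into paths and distribute them so that customer $j$ receives $x_{ij}$ through facility $i$. Each customer then has a unit flow within the core capacities $\min\{1,\beta X_a\}$. These capacities, with the same assignment and opening values, are feasible for $CUT$.

For $\beta=k$, choose for each customer the cheapest route in its flow, counting path, opening and assignment costs. The chosen routes cost at most $k\,v_{LP}(AGG_k)$ in total, and their union contains a solution. □

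### 3.3. Merging Layers

For an integer $1\le q\le H$, put $w=\lfloor H/q\rfloor$ and $o=(w+1)q-H-1\in\{0,\dots,q-1\}$. The model $CYC_q$ uses nodes $(i,\rho)$ with $i\in S$ and $\rho\in\mathbb Z_q$. Each arc $ij\in A_S$ has a copy from $(i,\rho)$ to $(j,\rho+1)$ for every $\rho$. Copies from residue $q-1$ to residue $0$ are called *wraps*. A walk from $(r,o)$ has at most $H$ arcs if and only if it has at most $w$ wraps.

Besides (1), the model has a single nonnegative flow, subject to these conditions:

- Flow that traverses a wrap is divided by $2k$.
- The only source is $(r,o)$, and it supplies at most $k(2k)^w$.
- The copies of facility $i$ absorb nonnegative amounts that sum to $\sum_jx_{ij}$.
- The flow entering the copies of a core arc $a$ is at most $k(2k)^w x_a$ in total.

A solution satisfies these conditions if we send $(2k)^{w'}$ units towards each customer whose path has $w'$ wraps.

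**Lemma 2.** *$CYC_q$ has size $O(q|A_S|+|A_R|)$ and gap at most $4k^2(H+1)(2k)^{\lfloor H/q\rfloor}$.*

The upper bound of Theorem 1 follows from Lemma 1 with $\beta=\lfloor\alpha\rfloor$. For Theorem 2 we take $AGG_k$ if $D<6$. Otherwise we take $CYC_q$ with $q=\lceil 2H/(D-4)\rceil$, whose gap is at most $k^{4+2H/q}\le k^D$.

## 4. Polyhedral Comparison with Arbitrary Formulations

Fix a full graph, $H\ge4$, and a formulation $P$ of size $N$ with loss at most $\alpha$. Put
$$\theta=\frac1\alpha,\quad B=kH,\quad L=\Big\lfloor\frac{H-1}3\Big\rfloor,\quad h=H-3L,\quad M=kL,\quad \nu=\Big\lfloor\frac{n-k-H}3\Big\rfloor .$$
Under the assumptions of either theorem, $L\ge H/6$, $\nu\ge n/4$ and $N\ge\binom n2\ge\nu^2$. We may assume $N\le B\nu^2$, since otherwise both lower bounds hold.

### 4.1. Trees and Cost Vectors

Choose distinct core nodes $r_0=r,r_1,\dots,r_{H-1}$ different from the $t_j$. Choose three disjoint sets $U_1,U_2,U_3$ of $\nu$ further core nodes each. Their union is the *pool*.

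**Trees** All our trees have the same shape. The path $r_0,\dots,r_{h-1}$ is followed by a *hub* at depth $h$. From the hub, $k$ disjoint branches continue to depth $H$, and branch $j$ ends in $t_j$, which serves customer $j$. For $1\le\ell\le L$, the edge of branch $j$ between depths $h+3\ell-2$ and $h+3\ell-1$ is the *link* $(j,\ell)$. There are $M$ links. From now on, $e$ and $f$ denote links.

An *embedding* $v$ places, injectively, the upper ends of the links in $U_1$, their lower ends in $U_2$, and the hub and all remaining inner branch nodes in $U_3$. We write $v(f)\in U_1\times U_2$ for the pair placed on link $f$. We also write $v$ for the set of pool nodes used. Then $|v|\le B$, and a uniform embedding satisfies
$$\Pr[T\subseteq v]\le(B/\nu)^{|T|}\quad\text{for every subset $T$ of the pool.}\tag{2}$$

**Costs** A cost vector is specified by a link $e=(j,\ell)$ and a map $\xi$ from the pool to the alphabet $\{\circ,\bullet,0,1,\dots,H\}$. Let $s=h+3\ell-1$. We define node labels $\pi$ as follows.

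- A pool node with a numerical symbol has that number as its label.
- The symbol $\circ$ gives label $s$.
- The symbol $\bullet$ gives label $s-1$ on $U_1$, label $s+1$ on $U_2$, and label $s$ on $U_3$.
- We set $\pi(r_i)=i$, $\pi(t_j)=H+1$, and $\pi(t_{j'})=s$ for $j'\ne j$. Any remaining core node has label 0.

A core edge costs 1 if its labels differ by at least 2, and 0 otherwise. Opening costs are zero. Assigning a customer $j'$ to $t_{j'}$ is free, and every other assignment costs 1.

**Lemma 3.** *Each of these instances has $v_{LP}(CUT)=OPT=1$.*

*Proof.* Consider customer $j$ together with all layered nodes $(i,\ell')$ with $\pi(i)>\ell'$. Every arc entering this set costs 1, so $v_{LP}(CUT)\ge1$. A solution of cost 1 joins $t_j$ directly to $r$ and attaches the other $t_{j'}$ to the end of the path $r_0,\dots,r_s$. □

Let $Z(e,\xi,v)$ be the cost of tree $v$ minus $\theta$. For each $v$, fix a point of $P$ that represents it, and let $b_i(v)$ be the slack of the $i$-th inequality at this point. Put $b_0=1$. Since $v_{LP}(P)\ge\theta$, LP duality gives multipliers $a_i(e,\xi)\ge0$ with
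$$Z(e,\xi,v)=\sum_{i=0}^N a_i(e,\xi)\,b_i(v).\tag{3}$$
We call the indices $i$ *terms*. We omit terms that vanish identically and scale the others so that $\max_v b_i(v)=1$. A tree has at most $B$ core edges, so $Z\le B$ and $a_i\le B$.

### 4.2. Local Structure of a Small Formulation

We use four independent random objects:

- a uniform link $e$;
- a uniform embedding $v$;
- a 0/1 vector $\zeta$ on the pool, whose distribution is chosen later;
- a vector $\eta$ of independent symbols on the pool.

In $\eta$, each numerical symbol has probability $p_0=\theta/(4B^3)$. The symbol $\bullet$ has a probability $p\in[p_0,1/2]$, also chosen later, and $\circ$ has the remaining probability. We obtain $\xi$ from $\eta$ by changing $\bullet$ to $\circ$ wherever $\zeta=0$.

For a subset $T$ of the pool, let $a_i^T=\mathbb E[a_i\mid e,\zeta,\eta_T]$. The next lemma says that, up to a small error, each term depends on at most two nodes of a tree.

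**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $\nu\ge(\alpha B)^{C_0}$, then there are subsets $I_i$ of the pool such that*
$$\mathrm{err}(e,\zeta,v)=\max_\eta\Big|Z(e,\xi,v)-\sum_{i:\,|v\cap I_i|\le2}b_i(v)\,a_i^{v\cap I_i}\Big|$$
*has expectation at most $\varepsilon=\theta/(200B^2)$.*

For a link $f$ with $v(f)=g$ and a pair $\sigma$ of symbols, define
$$y_i(f,v)=b_i(v)\,\mathbf 1[v\cap I_i=g],\qquad \gamma_i(e,\zeta,g;\sigma)=\mathbb E[a_i\mid e,\zeta,\eta_g=\sigma],$$
$$Q_f(\sigma)=\sum_i\gamma_i(e,\zeta,g;\sigma)\,y_i(f,v),$$
$$O_f=Q_f(\circ\circ)+Q_f(\circ\bullet)+Q_f(\bullet\circ)+\frac{\theta+\mathrm{err}}B .$$
Both $Q_f$ and $O_f$ depend on $(e,\zeta,v)$. Informally, $Q_f(\bullet\bullet)$ is the part of the unit cost of $g$ that is carried by the terms depending on both its ends.

For $e=(j,\ell)$, let $\mathrm{Low}(e)$ be the set of links $(j',\ell')$ with $j'\ne j$ and $\ell'>\ell$.

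**Lemma 5.** *For all $e,\zeta,v$ and $f$, with $g=v(f)$, the following statements hold.*

1. *If $\zeta_g=(1,1)$, then $|1-Q_f(\bullet\bullet)|\le O_f+4\,\mathrm{err}$.*
2. *$\sum_i y_i(f,v)\,\mathbb E\big[a_i\mathbf 1[\xi_g\ne\bullet\bullet]\mid e,\zeta\big]\le O_f$.*
3. *$\sum_f O_f\le7+4\,\mathrm{err}$.*
4. *If $\zeta_{v(e)}=(1,1)$, then $d=1-Q_e(\bullet\bullet)$ satisfies $d\ge\theta-\mathrm{err}$ and $\sum_{f\in \mathrm{Low}(e)}O_f\le3d+4\,\mathrm{err}$.*

*Proof.* All summands in Lemma 4 are nonnegative. We evaluate the approximation at suitable vectors $\eta$.

1. Let the ends of $g$ range over $\{\circ,\bullet\}^2$, with $\circ$ everywhere else. Take the alternating sum over the four choices. For $Z$ it equals 1. It vanishes for every summand that does not depend on both ends of $g$. Hence
$$|Q_f(\bullet\bullet)-Q_f(\bullet\circ)-Q_f(\circ\bullet)+Q_f(\circ\circ)-1|\le4\,\mathrm{err}.$$

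2. The left side is the expectation of $Q_f(\eta_g)\mathbf 1[\xi_g\ne\bullet\bullet]$ over $\eta_g$. If $\eta_g$ has no numerical symbol and $\xi_g\ne\bullet\bullet$, then $Q_f(\eta_g)=Q_f(\xi_g)$ is one of the three values in $O_f$. A numerical symbol occurs with probability at most $2(H+1)p_0\le\theta/B^2$, and $Q_f\le B+\mathrm{err}$ always holds.

3. Put the same pair $\sigma\in\{\circ\circ,\circ\bullet,\bullet\circ\}$ on all links, and $\circ$ elsewhere. Only the edges entering the hub and $t_j$ can have positive cost. Thus $\sum_fQ_f(\sigma)\le2+\mathrm{err}$. Sum over $\sigma$ and use $M\le B$.

4. Put $\bullet\bullet$ on $e$, and put a common pair $\sigma\in\{\circ\circ,\circ\bullet,\bullet\circ\}$ on the links in $\mathrm{Low}(e)$. Give the other nodes of $v$ numerical symbols. A node on branch $j$ below $e$ receives its depth plus one. Every other node receives the minimum of its depth and $s$. Then $e$ is the only tree edge of positive cost, so
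$$Q_e(\bullet\bullet)+\sum_{f\in \mathrm{Low}(e)}Q_f(\sigma)\le1-\theta+\mathrm{err}.$$
This gives the first claim. Summing over $\sigma$ gives the second. □

Below, $\gamma_i$ always refers to $\sigma=\bullet\bullet$. Both lower bounds come from matrices with entries close to $1-Q_f(\bullet\bullet)$, with one pair $g$ fixed throughout. Part 3 makes such a matrix nearly diagonal, and part 4 makes it nearly triangular. In either case, many terms must be devoted to $g$.

### 4.3. The Lower Bound of Theorem 1

If $\alpha>B$, the claim follows from $N\ge\nu^2$. Otherwise Lemma 4 applies. Let $p=1/2$, and let $\zeta$ consist of independent fair bits.

**Active terms** For each term $i$, order the nodes $u\in U_1\cup U_2$ by nondecreasing value of $\mathbb E\big[a_i\mathbf 1[\xi_u\ne\bullet]\big]$. For a pair $g$, let $m$ be the position of its later end in this order. Call $i$ *active for $g$* if $\zeta=1$ on at least $3m/4$ of the first $m$ nodes.

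By Hoeffding's inequality, this has probability at most $\exp(-m/8)$. Fewer than $m$ pairs have their later end at position $m$, and $\sum_m m\exp(-m/8)\le64$. Hence the number $q_g$ of terms that are active for a uniform pair $g$ satisfies
$$\mathbb E\,q_g\le64(N+1)/\nu^2.\tag{4}$$

If $i$ is inactive, more than $m/4$ of the first $m$ nodes have $\xi_u\ne\bullet$. By the choice of the order,
$$\mathbb E\big[a_i\mathbf 1[i\text{ inactive}]\big]\le4\,\mathbb E\big[a_i\mathbf 1[\xi_g\ne\bullet\bullet]\big].$$
Conditioning on $\eta_g=\bullet\bullet$ increases the left side by a factor of at most 4. Lemma 5(2) therefore gives, for every $f$ and $v$ with $v(f)=g$,
$$\mathbb E_{e,\zeta}\sum_{i\text{ inactive}}\gamma_i(e,\zeta,g)\,y_i(f,v)\le16\,\mathbb E_{e,\zeta}\,O_f.\tag{5}$$

**The matrix** Draw $g$ uniformly. For each link $f$, draw a uniform embedding $v^f$ with $v^f(f)=g$. Each $v^f$ on its own is uniform. Now condition on $\zeta_g=(1,1)$, which increases nonnegative expectations by a factor of at most 4. Define the $M\times M$ matrix
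$$\Phi(e,f)=1-\sum_{i\text{ active for }g}\gamma_i(e,\zeta,g)\,y_i(f,v^f).$$
Its rank is at most $q_g+1$. By (5) and Lemma 5(1, 3),
$$\mathbb E\,\frac1M\sum_{e,f}|\Phi(e,f)|\le4\big(17(7+4\varepsilon)+4M\varepsilon\big)\le500.$$
By Lemma 5(4), $\Phi(e,e)\ge\theta-\mathrm{err}(e,\zeta,v^e)$. The expected fraction of diagonal entries below $\theta/2$ is thus at most $8\varepsilon/\theta\le1/16$.

By (4) and Markov's inequality, some outcome has all of the following properties:

- $q_g\le1024(N+1)/\nu^2$;
- the average absolute row sum is at most 2000;
- at most $M/4$ diagonal entries are below $\theta/2$.

At least $M/4$ indices then have diagonal entry at least $\theta/2$ and absolute row sum at most 4000. Their principal submatrix has trace at least $\theta M/8$. It has at most $q_g+1$ nonzero eigenvalues, each of modulus at most 4000. Hence
$$1+\frac{1024(N+1)}{\nu^2}\ge\frac{\theta M}{32000}.$$
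Since $N\ge\nu^2$, we obtain $N=\Omega(\theta M\nu^2)=\Omega(kHn^2/\alpha)$. □

### 4.4. The Lower Bound of Theorem 2

We may assume $D\le H$, again because $N\ge\nu^2$. Lemma 4 applies since $\alpha B\le\alpha^3$. Let $\zeta$ be the all-ones vector, so that $\xi=\eta$, and drop it from the notation. Put
$$\lambda=k^{1/10},\qquad p=1/\lambda,\qquad\kappa=\lfloor k/L\rfloor .$$
For large $C$, the assumption $k\ge H^C$ ensures
$$\lambda\ge16,\qquad \kappa\ge140L\lambda^5,\qquad\kappa\ge200\big(1+L\ln(2+\log_2\alpha)\big).\tag{6}$$

**Step 1: Choosing links and trees** The value $d=d(e,v)$ of Lemma 5(4) varies with the tree, so we first select trees on which it has matching scales. Let $\tau(e,v)$ be the smallest of the numbers $\theta,2\theta,4\theta,\dots$ that is at least $d(e,v)$. Since $d\le1$, it takes at most $2+\log_2\alpha$ values.

Fix $L$ disjoint groups of $\kappa$ branches. For each $\ell$, independently choose $j$ uniformly from group $\ell$ and put $e_\ell=(j,\ell)$. Then $e_\ell\in\mathrm{Low}(e_{\ell'})$ whenever $\ell'<\ell$.

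Draw a uniform embedding $v^*$ and put $\tau_\ell=\tau(e_\ell,v^*)$. Independently draw a uniform pair $g$. Finally, draw $v^\ell$ uniformly among the embeddings with
$$v(e_\ell)=g\qquad\text{and}\qquad\tau(e_{\ell'},v)=\tau_{\ell'}\ \text{ for all }\ell'<\ell,$$
if there are any.

We claim that for each $\ell$, with probability at least $7/20$, the embedding $v^\ell$ exists and satisfies:

- **(a)** $\tau(e_\ell,v^\ell)\ge\tau_\ell$;
- **(b)** $\mathrm{err}(e,v^\ell)\le\theta/\kappa$ for every link $e$;
- **(c)** $\sum_{\ell'<\ell}O_{e_\ell}(e_{\ell'},v^\ell)/\tau_{\ell'}\le\lambda^{-5}$.

First consider the experiment without the requirement $v(e_\ell)=g$. Given the links and $\tau_1,\dots,\tau_{\ell-1}$, the embeddings $v^\ell$ and $v^*$ are then independent and identically distributed. So (a) has probability at least $1/2$.

In this experiment $v^\ell$ is also uniform and independent of the links. Hence (b) fails with probability at most $M\varepsilon\kappa/\theta\le1/20$. Fix $v^\ell$ satisfying (b), fix $e_1,\dots,e_{\ell-1}$, and average over the $\kappa$ choices of $e_\ell$. By Lemma 5(4), the sum in (c) has mean at most $7L/\kappa$. By (6), it exceeds $\lambda^{-5}$ with probability at most $1/20$.

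It remains to compare the two experiments. They differ only in the distribution of $v^\ell(e_\ell)$. Fix $e_1,\dots,e_{\ell-1}$, let $v$ be uniform, and put $\Theta=(\tau(e_{\ell'},v))_{\ell'<\ell}$. Let $f$ range over the $\kappa$ candidates for $e_\ell$. The pairs $v(f)$ are uniform, and their joint entropy falls short of the sum of their entropies by
$$2\sum_{m<\kappa}\ln\frac{\nu}{\nu-m}\le1.$$
By subadditivity of conditional entropy, their mutual informations with $\Theta$ sum to at most $1+L\ln(2+\log_2\alpha)$. Pinsker's inequality, Jensen's inequality and (6) now bound the total variation distance between the experiments by $1/20$. This proves the claim.

**Step 2: Terms devoted to $g$** Fix the links and the numbers $\tau_\ell$. The pair $g$ is still uniform. Define
$$A_i^\ell(\xi)=\sum_{\ell'<\ell}\frac{a_i(e_{\ell'},\xi)}{\tau_{\ell'}},\qquad \mu_i^\ell=\mathbb E_\xi A_i^\ell,\qquad \delta_i^\ell=\mathbb E_\xi\big[A_i^\ell\,\mathbf 1[\xi_g\ne\bullet\bullet]\big].$$
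All three are nondecreasing in $\ell$, and $A_i^\ell\le\Lambda:=\alpha k^3$. Write $x_i(\ell')=\gamma_i(e_{\ell'},g)/\tau_{\ell'}$ and $y_i(\ell)=y_i(e_\ell,v^\ell)$. Since $\Pr[\xi_g=\bullet\bullet]=\lambda^{-2}$,
$$\sum_{\ell'<\ell}x_i(\ell')\le\lambda^2\mu_i^\ell.\tag{7}$$
Under (c), Lemma 5(2) gives
$$\sum_i\delta_i^\ell\,y_i(\ell)\le\lambda^{-5}.\tag{8}$$

If $\mu_i^\ell>0$, call a node *forced* by $A_i^\ell$ if it carries $\bullet$ with probability at least $1/2$ under the density $A_i^\ell/\mu_i^\ell$. This density has relative entropy at most $\ln(\Lambda/\mu_i^\ell)$. The marginal at a forced node has relative entropy at least $\frac12\ln\lambda-\ln2\ge\frac14\ln\lambda$. Relative entropy with respect to a product measure is superadditive, so
$$\text{at most }4\log_\lambda(\Lambda/\mu_i^\ell)\text{ nodes are forced.}\tag{9}$$

Put $m_0=(\alpha k)^{-20}$ and $\Delta=1+\log_\lambda(\Lambda/m_0)=O(D)$. For each term $i$, divide the levels with $\mu_i^\ell\ge m_0$ into *epochs* according to the value of $\lfloor\log_\lambda(\mu_i^\ell/m_0)\rfloor$. There are at most $\Delta$ epochs.

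Let $m_1,m_2,\dots$ be the values of $\mu_i^\ell$ at the first levels of the epochs of $i$. Give epoch $t$ the weight $4+\log_\lambda(m_t/m_{t-1})$. The weights of one term sum to at most $5\Delta$. An epoch *holds* $g$ if both ends of $g$ are forced at its first level. By (9), it holds at most $16\Delta^2$ pairs. The total weight $\mathcal W$ of all epochs holding $g$ therefore satisfies
$$\mathbb E\,\mathcal W\le80\Delta^3(N+1)/\nu^2.\tag{10}$$

Call $i$ *pure at $\ell$* if $\delta_i^\ell<\mu_i^\ell/(2\lambda)$. In this case both ends of $g$ are forced by $A_i^\ell$. If moreover $\ell$ lies in an epoch with first level $\ell_0$, then $\delta_i^{\ell_0}\le\delta_i^\ell<\mu_i^{\ell_0}/2$, so this epoch holds $g$.

We need one more condition, which makes the terms of very small mass negligible:

- **(d)** $\displaystyle\lambda^2\!\!\sum_{i\text{ pure at }\ell,\ \mu_i^\ell<m_0}\!\!\mu_i^\ell\;+\;m_0\big(1+\#\{i:\text{the first epoch of $i$ holds }g\}\big)\le\lambda^{-5}$.

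For $0<\mu\le m_0$ we have $\mu\,(4\log_\lambda(\Lambda/\mu))^2\le5\sqrt{m_0\Lambda}$. By (9) and $N+1\le2k^2\nu^2$, the left side of (d) has expectation at most
$$m_0+10k^2(\lambda^2+1)\sqrt{m_0\Lambda}\le\lambda^{-5}/20.$$
Call $\ell$ *good* if $v^\ell$ exists and (a)–(d) hold. Over the whole experiment, the expected number of good levels is at least $3L/10$.

**Step 3: A determinant** Fix an outcome. A *run* $\varrho$ is a maximal sequence of consecutive epochs of one term $i$ that all hold $g$. Let $\mathcal W(\varrho)$ be its total weight and $\ell(\varrho)$ its last level. If it starts with epoch $t$, put $m(\varrho)=m_{t-1}$. For $t>1$ the preceding epoch does not hold $g$, and therefore
$$m(\varrho)\le2\delta_i^\ell\quad\text{for every level $\ell$ in }\varrho.\tag{11}$$

We define vectors with one coordinate per run and an extra coordinate 0. For all $\ell'$ and all good $\ell$, let
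$$\mathbf X_0(\ell')=\frac1{m_0\tau_{\ell'}},\qquad \mathbf X_\varrho(\ell')=\frac{x_i(\ell')}{m(\varrho)}\,\mathbf 1[\ell'<\ell(\varrho)],$$
$$\mathbf Y_0(\ell)=m_0,\qquad \mathbf Y_\varrho(\ell)=-m(\varrho)\,y_i(\ell)\,\mathbf 1[\ell\text{ lies in }\varrho].$$
Let $\ell$ be good. We establish three estimates.

First, (8), (11) and (d) give $\|\mathbf Y(\ell)\|_1\le3\lambda^{-5}$.

Second, each term has at most one run containing $\ell$. By (b) and Lemma 5(4), $d(e_\ell,v^\ell)\ge\tau(e_\ell,v^\ell)/2$. Together with (a), this gives
$$\langle\mathbf X(\ell),\mathbf Y(\ell)\rangle\ge d(e_\ell,v^\ell)/\tau_\ell\ge1/2.$$

Third, let $J$ be the set of terms with no run containing $\ell$. For $\ell'<\ell$,
$$\langle\mathbf X(\ell'),\mathbf Y(\ell)\rangle=\frac{1-Q_{e_\ell}(\bullet\bullet)}{\tau_{\ell'}}+\sum_{i\in J}x_i(\ell')\,y_i(\ell),$$
where $Q_{e_\ell}$ is evaluated at $(e_{\ell'},v^\ell)$. Sum the absolute values over $\ell'<\ell$.

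- The fractions contribute at most $\lambda^{-5}+4L/\kappa\le2\lambda^{-5}$, by Lemma 5(1), (b) and (c).
- The terms in $J$ that are not pure contribute at most $2\lambda^3\lambda^{-5}$, by (7) and (8).
- The pure terms in $J$ have $\mu_i^\ell<m_0$. They contribute at most $\lambda^{-5}$, by (7) and (d).

Hence $\sum_{\ell'<\ell}|\langle\mathbf X(\ell'),\mathbf Y(\ell)\rangle|\le3\lambda^{-2}$.

Now put $\Gamma_\ell=I+\sum_{\ell'<\ell}\mathbf X(\ell')\mathbf X(\ell')^{\top}$. At a good level, the first and third estimates give $\mathbf Y(\ell)^\top\Gamma_\ell\mathbf Y(\ell)\le10\lambda^{-4}$. By the second estimate and the Cauchy–Schwarz inequality,
$$\frac{\det\Gamma_{\ell+1}}{\det\Gamma_\ell}=1+\mathbf X(\ell)^\top\Gamma_\ell^{-1}\mathbf X(\ell)\ge\frac{\lambda^4}{40}\ge\lambda .$$
At every other level the ratio is at least 1.

On the other hand, $\sum_{\ell'}\mathbf X_0(\ell')\le\lambda^{\Delta-1}$. By (7) and the definition of the weights,
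$$\sum_{\ell'}\mathbf X_\varrho(\ell')\le\lambda^2\mu_i^{\ell(\varrho)}/m(\varrho)\le\lambda^{\mathcal W(\varrho)-1}.$$
The determinant of a positive definite matrix is at most the product of its diagonal entries. Thus $\det\Gamma_{L+1}\le\lambda^{2\Delta+2\mathcal W}$, and there are at most $2\Delta+2\mathcal W$ good levels.

Taking expectations and using (10), we obtain
$$\frac{3L}{10}\le2\Delta+\frac{160\Delta^3(N+1)}{\nu^2}.$$
Since $N\ge\nu^2$ and $\Delta=O(D)$, it follows that $N=\Omega(Hn^2/D^3)$. □

Table 1 summarizes the comparison.

**Table 1:** Minimum formulation size. The first two rows hold under the assumptions of Theorem 1, and the last two under those of Theorem 2.

| Permitted loss $\alpha$ | Minimum size | Upper bound from |
|---|---|---|
| $1$ | $\Theta(kHn^2)$ | $AGG_1$ |
| $1\le\alpha\le k$ | $\Theta(kHn^2/\alpha)$ | $AGG_{\lfloor\alpha\rfloor}$ |
| $k^D$, fixed $D\ge1$ | $\Theta(Hn^2)$ | $AGG_k$ |
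| $k^D$, any $D\ge1$ | $\Omega(Hn^2/D^3)$ and $O((1+H/D)n^2)$ | $AGG_k$, $CYC_q$ |

## 5. Conclusions

On large full graphs with $H\ge4$, the multi-commodity flow model on the layered graph is, up to a constant factor, the smallest formulation of its strength. Its two sources of size behave differently. Merging customers reduces size and strength in the same proportion, and no formulation does better. When customers are numerous, the factor $H$ cannot be reduced by more than a constant while the gap remains bounded by a fixed polynomial in $k$.

The constant $C$ is large and has not been optimized, so the theorems give no numerical conclusions for current benchmark instances. They do not address sparse core graphs, metric costs, or inequalities generated for a particular cost vector. It remains open whether $D^3$ in Theorem 2 can be replaced by $D$.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Adv. in Neural Inform. Processing Systems* **24**.

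Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* **18** 3–15.

*A near-cubic lower bound on the extension complexity of the spanning tree polytope.* 2026. Preprint, arXiv:2612.14834.

Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40** 756–772.

Chan, S. O., J. R. Lee, P. Raghavendra, D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* **63**, Article 34.

Dahl, G. 1999. Notes on polyhedra associated with hop-constrained paths. *Oper. Res. Lett.* **25** 97–100.

Gouveia, L. 1998. Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. *INFORMS J. on Comput.* **10** 180–188.

Gouveia, L., L. Simonetti, E. Uchoa. 2011. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Math. Programming* **128** 123–148.

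Hrubeš, P. 2020. On ε-sensitive monotone computations. *Comput. Complexity* **29**, Article 6.

Jabrayilov, A. 2020. On the hop-constrained Steiner tree problems. arXiv:2007.07405.

Kociumaka, T., A. Polak. 2023. Bellman–Ford is optimal for shortest hop-bounded paths. *Proc. ESA*. arXiv:2211.07325.

Kothari, P. K., R. Meka, P. Raghavendra. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC*.

Ljubić, I., S. Gollowitzer. 2013. Layered graph approaches to the hop constrained connected facility location problem. *INFORMS J. on Comput.* **25** 256–270.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Ruthmair, M., G. R. Raidl. 2011. A layered graph model and an adaptive layers framework to solve delay-constrained minimum tree problems. *Proc. IPCO XV*.

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. on Comput.* **40** 1969–2000.

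Sinnl, M., I. Ljubić. 2016. A node-based layered graph approach for the Steiner tree problem with revenues, budget and hop-constraints. *Math. Programming Comput.* **8** 461–490.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.

## Appendix

*Proof of Lemma 2.* The size bound is immediate. Define the *price* of a core arc as its cost, and the price of an assignment arc $ij$ as $c_{ij}+f_i$. Let $c^*$ be the smallest number such that every customer can be served, within the hop limit, by arcs of price at most $c^*$. Then $OPT\le k(H+1)c^*$.

Assume $c^*>0$, and call an arc *cheap* if its price is below $c^*$. Some customer $j$ cannot be served by cheap arcs. Consider any feasible point of $CYC_q$. If at least $1/4$ of the assignment of $j$ is not cheap, then by (1) the point costs at least $c^*/4$. So suppose that more than $3/4$ is cheap.

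Put $K=2k$. Let $\omega(i,\rho)$ be the least number of wraps on a cheap walk from $(r,o)$ to $(i,\rho)$, truncated at $w+1$. If facility $i$ has a cheap assignment arc to $j$, then $\omega=w+1$ on all copies of $i$.

Multiply the balance equation of each node by $K^{\omega}$ and sum. The weighted flow does not increase along a cheap arc. Along any other arc it increases by at most $K^{w+1}$ per entering unit. If $\bar x$ is the sum of $x_a$ over the core arcs that are not cheap, we obtain
$$\tfrac34K^{w+1}\le kK^w+K^{w+1}\cdot kK^w\,\bar x .$$
Since $kK^w=K^{w+1}/2$, this gives $\bar x\ge1/(4kK^w)$. In both cases the point costs at least $c^*/(4kK^w)$, which proves the bound on the gap. □

*Proof of Lemma 4.* Let $\mu_i=\mathbb E\,a_i$. We ignore terms with $\mu_i=0$. By (3),
$$\sum_i\mu_i\,b_i(v)\le B\quad\text{for every }v.\tag{12}$$

For fixed $(e,\zeta)$, use the orthogonal decomposition with respect to the independent coordinates of $\eta$ (O'Donnell 2014, Section 8.3):
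$$a_{i,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}a_i^{T'}.$$
It satisfies $a_i^{T}=\sum_{T'\subseteq T}a_{i,T'}$ and $\sum_T\mathbb E\,a_{i,T}^2=\mathbb E\,a_i^2\le B\mu_i$.

Write $\|a_{i,T}\|=\max_\eta|a_{i,T}|$. Every symbol has probability at least $p_0$, so
$$\mathbb E\|a_{i,T}\|\le p_0^{-|T|}\,\mathbb E|a_{i,T}|,\qquad \mathbb E\|a_{i,T}\|\le p_0^{-|T|/2}\big(\mathbb E\,a_{i,T}^2\big)^{1/2}.\tag{13}$$

*Choice of $I_i$.* Put $\delta=\varepsilon p_0^2/(18B^3)$ and
$$\varphi(I)=\mathbb E\big[(a_i^I/\mu_i)\ln(a_i^I/\mu_i)\big]\in[0,\ln(B/\mu_i)].$$
Start with the empty set. As long as adding at most two nodes increases $\varphi$ by more than $\delta^2$, add them. The resulting set $I_i$ has at most $2\delta^{-2}\ln(B/\mu_i)$ elements.

Let $|T|\le2$ and $T\not\subseteq I_i$. The difference $\varphi(I_i\cup T)-\varphi(I_i)$ is the relative entropy between the densities $a_i^{I_i\cup T}/\mu_i$ and $a_i^{I_i}/\mu_i$. Pinsker's inequality gives
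$$\mathbb E\big|a_i^{I_i\cup T}-a_i^{I_i}\big|\le\sqrt2\,\delta\mu_i.$$
The $T$-component of $a_i^{I_i\cup T}-a_i^{I_i}$ is $a_{i,T}$. It is a signed sum of at most four conditional expectations of that function. Hence $\mathbb E|a_{i,T}|\le6\delta\mu_i$.

*The error.* Since $Z$ depends on $\eta$ only through $\eta_v$, equation (3) implies $Z=\sum_ib_i(v)a_i^v$. Thus $\mathrm{err}$ is at most the sum of $b_i(v)\|a_{i,T}\|$ over the following three kinds of pairs $(i,T)$ with $T\subseteq v$.

(i) $|T|\le2$ and $T\not\subseteq I_i$. There are at most $B^2$ such sets. By (12) and (13), their expected contribution is at most $6\delta B^3/p_0^2=\varepsilon/3$.

(ii) $|T|=t\ge3$. There are at most $B^t$ such sets for each $t$. Put $\chi=B/\sqrt{p_0\nu}$. By (2), (13) and the Cauchy–Schwarz inequality, applied over $T$ and then over $v$, term $i$ contributes at most
$$\chi^t\big(B\mu_i\,\mathbb E_v b_i^2\big)^{1/2}.$$
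Now use $b_i^2\le b_i$, apply Cauchy–Schwarz over $i$, and use (12). For $\chi\le1/2$, the sum over all $i$ and $t\ge3$ is at most $2\chi^3B\sqrt{N+1}$.

(iii) $|T|\le2$, $T\subseteq I_i$ and $|v\cap I_i|\ge3$. By (2), the last event has probability at most $(|I_i|B/\nu)^3$. Also, $\mathbb E\|a_{i,T}\|\le4\mu_i/p_0^2$ and $\mu_i\ln^3(B/\mu_i)\le2B$. The expected contribution is therefore at most
$$\frac{64(N+1)B^6}{p_0^2\,\delta^6\,\nu^3}.$$

Recall that $N\le B\nu^2$, and that $1/p_0$, $1/\delta$ and $1/\varepsilon$ are bounded by fixed powers of $\alpha B$. The bounds in (ii) and (iii) are therefore at most a fixed power of $\alpha B$ divided by $\sqrt\nu$. For a sufficiently large absolute constant $C_0$, we have $\chi\le1/2$, and each of the two bounds is at most $\varepsilon/3$. □
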